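# Tails matter: risk-averse robust investment under a known invariant density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asset drifts are much harder to estimate than volatilities, invariant laws and factor dynamics. Robust investment based only on the latter inputs is well understood for logarithmic growth. We study the finite-horizon problem for power utility with relative risk aversion $R>1$ and for exponential utility. The worst case is taken over all models with the prescribed volatility, factor drift and one-time marginals, a class assumed to contain a Markov model.

Under a divergence-form condition, bounded asset–factor correlation and a moment condition, we determine the logarithm of the robust power certainty equivalent up to constants, in every dimension and at every horizon $T$. For constant asset volatility, a rapidly mixing autonomous factor and Weibull-type conditional tails, we find the exact leading constant and one strategy that attains it for every $R>1$. If these tails are no lighter than Gaussian, we also find the exact constant for exponential utility.

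In the three pairs trading examples of Binkert, Itkin, Mangers Bastian and Teichmann, the logarithm of the certainty equivalent has order $\sqrt T$, $\log T$ and $T^{\alpha/(2\alpha-1)}$, where $\alpha>1$ is the Feller ratio. In the last example it is $O(\sqrt T)$ when the factor drift is unknown, so knowledge of a factor can change the exponent of growth.

## 1. Introduction

This paper concerns a risk-averse investor who trades on the stability of prices without knowing their drift. She knows the covariance $c$ of the prices $X$ and a stochastic factor $Y$, their joint invariant density $p$, and the drift of $Y$. For a horizon $T$ and relative risk aversion $R>1$, her robust certainty equivalent is

$$\mathrm{CE}_T=\sup_\theta\inf_{\mathbb P\in\mathcal P_T}\big(\mathbb E_{\mathbb P}[(V^\theta_T)^{1-R}]\big)^{1/(1-R)}.\tag{1}$$

Here $V^\theta$ is the wealth of the strategy $\theta$, and $\mathcal P_T$ consists of the models that agree with her inputs and have marginal $p$ at all times up to $T$.

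The framework goes back to Kardaras and Robertson. They identified the robust growth rate with a principal eigenvalue when only $c$ is known [13], and with a Donsker–Varadhan rate when $p$ is also known [14]. Itkin, Koch, Larsson and Teichmann [11] added a factor with unknown drift. Binkert, Itkin, Mangers Bastian and Teichmann [2] showed that knowing this drift improves the growth rate. All four papers concern logarithmic growth, and [2, Section 8] lists power utility, exponential utility and the finite horizon as open directions.

Existing long-horizon results for these utilities use much more information about the drift. For power utility, the model is fixed in [9] and confined to a restricted family of perturbations in [15], and the natural scale of the value is exponential in $T$. In a fixed model satisfying a large deviations estimate, exponential profits can be earned with exponentially small probability of failure [5, 7]. Exponential utility with known mean reversion is studied in [8, 10].

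Problem (1) behaves differently. Its value is decided by rare regimes, which the marginals constrain but do not determine. We prove three results.

- Theorem 5.2 shows, under the structural Assumption 4.1, that $\log\mathrm{CE}_T$ is comparable to $\inf_s\{s+T\Lambda(s)\}$. Here $\Lambda(s)$ is a ground-state energy among densities bounded by $e^sp$.
- Theorem 5.3 gives the sharp trade-off between growth and shortfall probability, and the exact asymptotics of $\log\mathrm{CE}_T$. It requires constant asset volatility and an autonomous factor, with mixing and tail conditions (Assumption 4.2).
- Theorem 5.4 gives the exact asymptotics for exponential utility in the same setting, for tails no lighter than Gaussian.

For the pairs trading specifications of [2] we obtain the following behaviour of $\log \mathrm{CE}_T$ as $T\to\infty$.

| Inputs | Drift of $Y$ known | Drift of $Y$ unknown |
|---|---|---|
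| Gaussian | $\sim\frac\pi2\sqrt{\frac{c_XT}{(R-1)\operatorname{Var}(X\mid Y)}}$ | $\sim\frac\pi2\sqrt{\frac{c_XT}{(R-1)\operatorname{Var}(X)}}$ |
| Student $t$ | $\asymp\log T$ | $O(\log T)$ |
| Stochastic volatility, $\alpha>1$ | $\asymp T^{\alpha/(2\alpha-1)}$ | $O(\sqrt T)$ |

Several ideas are borrowed. Portfolios generated by eigenfunctions, and ground-state diffusions as adversaries, come from [13]. Averaging wealth over a family of portfolios is due to Cover [3]. The balance between the rarity of a region and the cost of confinement to it is familiar from the Wiener sausage [4]. We add a way of embedding a rare regime in a model with exactly the prescribed marginals and factor drift, and a dual construction of strategies that match these regimes.

Section 2 formulates the problem, Section 3 explains the approach informally, and Section 4 states the assumptions. The results are in Section 5 and are interpreted in Section 6. Section 7 treats the examples and Section 8 concludes. The proofs of the main results are in Appendix A.

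## 2. Setup

### 2.1 Problem formulation

Let $E\subset\mathbb R^d$ and $D\subset\mathbb R^m$ be open and connected, and write $z=(x,y)$ for points of $F=E\times D$. The case $m=0$ is allowed. The inputs are those of [2]:

- a positive definite matrix field $c\in C^{2,\gamma}$, with blocks $c_X,c_{XY},c_{YX},c_Y$;
- a positive probability density $p\in C^{2,\gamma}$;
- a vector field $b_Y\in C^{1,\gamma}(F;\mathbb R^m)$.

Hölder regularity is local. We write $|v|_M^2=v^\top Mv$ and identify densities with measures. The $y$-marginal of $p$ is $p_Y$, and $p(x|y)=p(x,y)/p_Y(y)$. Constants $C$ may change from line to line.

**Definition 2.1.** The class $\mathcal P_T$ consists of the laws on $C([0,T];F)$ under which the coordinate process $Z=(X,Y)$ satisfies the following.

1. $Z$ is a semimartingale with $[Z]=\int c(Z_t)dt$.
2. $Z_t$ has density $p$ for every $t\in[0,T]$.
3. $M^Y=Y-Y_0-\int c_Yb_Y(Z_t)dt$ is a local martingale.

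The larger class $\Pi_T$ is obtained by dropping condition 3.

This is the finite-horizon formulation suggested in [2, Remark 3.1].

A strategy is a predictable process $\theta$ that is $X$-integrable under every model in the class. Its wealth is the stochastic exponential $V^\theta=\mathcal E(\int\theta^\top dX)$. For continuous $\theta$ the wealth has a version that does not depend on the model [12], so capital can be split among such strategies and cash.

Besides (1) we consider

$$\mathrm{CE}^{\exp}_T=\sup_\theta\inf_{\mathbb P\in\mathcal P_T}-\log\mathbb E_{\mathbb P}\Big[\exp\Big(-\int_0^T\theta_t^\top dX_t\Big)\Big].$$

Here $\theta$ counts shares, and the gains process must be bounded below by a constant. Absolute risk aversion has been normalized to one.

### 2.2 Compatibility condition

Throughout the paper we assume that some Markov model is consistent with the inputs.

**Assumption 2.2.** There is a locally Hölder $a^0:F\to\mathbb R^d$ such that the diffusion with covariance $c$ and drift $b^0=(a^0,c_Yb_Y)$ never leaves $F$ and has invariant density $p$.

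We call this diffusion the *reference model*. It is nondegenerate and hence ergodic. Continuing any $\mathbb P\in\mathcal P_T$ by the reference model after time $T$ therefore gives a member of the ergodic class $\mathcal P$ of [2].

## 3. Solving the robust problem: a heuristic approach

Let

$$L=\tfrac12\operatorname{Tr}(c\nabla^2)+(c_Yb_Y)^\top\nabla_y$$

be the generator of the *martingale model*, in which $X$ has no drift. For $\phi\in C_c^\infty(F)$ and $\theta=\nabla_x\phi(Z)$, Itô's formula gives

$$\mathbb E_{\mathbb P}\log V_T^\theta=-T\int\big(L\phi+\tfrac12|\nabla_x\phi|^2_{c_X}\big)p\qquad\text{for all }\mathbb P\in\mathcal P_T.$$

This invariance underlies the logarithmic theory and makes its value linear in $T$. Negative moments of wealth have no such invariance.

Suppose that $L$ is symmetric with respect to a density $\varrho$. With probability $e^{-s}$, the adversary can put the market in a regime with stationary density $u^2\varrho$, provided that $u^2\varrho\le e^sp$. Maintaining this regime requires a drift whose energy is $\frac12\int|\nabla u|_c^2\varrho$ per unit time.

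The $X$-component of this drift is a source of profit for the investor. The $Y$-component is not at the adversary's disposal, so he must wait for the factor to produce it by chance. Both costs enter the expected utility exponentially. This suggests that $\log\mathrm{CE}_T$ is comparable to the least possible value of $s+\frac T2\int|\nabla u|_c^2\varrho$.

Two things must be proved. The remaining probability has to be arranged so that the marginals are exactly $p$. The investor also needs a strategy that works against all models, most of which contain no stationary regime.

## 4. Rigorous problem formulation

### 4.1 Assumptions for the general result

**Assumption 4.1.**

1. There is $\delta\in(0,1]$ such that $|v|_c^2\ge\delta(|v_X|^2_{c_X}+|v_Y|^2_{c_Y})$ on $F$ for all $v$.
2. There are a positive $\varrho\in C^{2,\gamma}$, a matrix field $A\in C^{1,\gamma}$ and a constant $C_A$ such that
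$$Lf=\frac1{2\varrho}\operatorname{div}(\varrho A\nabla f),\qquad A+A^\top=2c,\qquad Ac^{-1}A^\top\le C_Ac.$$
3. The function $h=p/\varrho$ satisfies $\int(h^{\varepsilon_0}+h^{-\varepsilon_0})p<\infty$ for some $\varepsilon_0\in(0,1)$.

The function $\varrho$ need not be integrable, and the martingale model may explode. For $m=0$, condition 2 includes the gradient case $c^{-1}\operatorname{div}c=-\nabla\log\varrho$ of [14].

Condition 2 also follows from condition 1 if $E=\mathbb R^d$, the inputs $c$ and $b_Y$ depend only on $y$, and $Y$ is reversible. In that case take

$$\varrho=p_Y,\qquad A=\begin{pmatrix}c_X&2c_{XY}\\0&c_Y\end{pmatrix},\qquad h=p(x|y).\tag{2}$$

Under Assumption 4.1, put $\mathcal D(u)=\frac12\int|\nabla u|_c^2\varrho$. With $\inf\emptyset=\infty$, define

$$\Lambda(s)=\inf\Big\{\mathcal D(u):u\in C_c^\infty(F),\ \int u^2\varrho=1,\ u^2\varrho\le e^sp\Big\},\qquad \Gamma_T=\inf_{s\ge0}\{s+T\Lambda(s)\}.\tag{3}$$

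Every normalized test function is feasible for large $s$, so $\Gamma_T<\infty$.

### 4.2 Assumptions for the exact constants

**Assumption 4.2.**

1. $E=\mathbb R^d$, the inputs $c$ and $b_Y$ depend only on $y$, the block $c_X$ is constant, and Assumption 4.1(1) holds.
2. There is $\Psi\in C^2(D)$ with $\Psi\ge1$ and $\int\Psi p_Y<\infty$, such that $\Psi$ and $-L\Psi/\Psi$ have compact sublevel sets.
3. There is a continuous $H:\mathbb R^d\to[0,\infty)$, positive away from the origin and positively homogeneous of degree $\beta>0$, such that for every $\varepsilon>0$,
$$|\log p(x|y)+H(x)|\le\varepsilon H(x)+C_\varepsilon\Psi(y)^\varepsilon\qquad\text{on }F.$$

If $m=0$, condition 2 is void and $\Psi=1$. We denote by $\lambda_H$ the principal Dirichlet eigenvalue of $-\frac12\operatorname{Tr}(c_X\nabla^2)$ on $\{H<1\}$.

## 5. Main results

The first result is a dual description of $\Lambda$. It provides a potential that is small on average under $p$ but raises the bottom of the spectrum.

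**Lemma 5.1 (Dual potential).** *Let Assumption 4.1 hold, and let $s\ge0$ and $0<\lambda<\Lambda(s+1)$. There are $k\ge\lambda$ and a smooth $f\ge0$, constant outside a compact subset of $F$, such that*

$$\int fp\le ke^{-s},\qquad \mathcal D(u)+\int fu^2\varrho\ge k\int u^2\varrho\quad\text{for all }u\in C_c^\infty(F).\tag{4}$$

**Theorem 5.2 (Main result).** *Let Assumption 4.1 hold. There are constants $k_0,C>0$ such that the following hold for every $T>0$.*

1. *There is a strategy with $V^\theta\ge\frac12$ such that $\mathbb P(\log V_T^\theta\le k_0\Gamma_T-1)\le Ce^{-k_0\Gamma_T}$ for all $\mathbb P\in\mathcal P_T$.*
2. *There is $\mathbb P\in\mathcal P_T$ such that $\mathbb E_{\mathbb P}[(V_T^\theta)^{1-R}]\ge e^{-CR(1+\Gamma_T)}$ for all strategies $\theta$ and all $R>1$.*

*Consequently, for each $R>1$ there is $C_R$ such that*

$$C_R^{-1}\Gamma_T-C_R\le\log\mathrm{CE}_T\le C_R(1+\Gamma_T)\qquad\text{for all }T>0.\tag{5}$$

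**Theorem 5.3 (Exact constant for power utility).** *Let Assumption 4.2 hold. There is a bounded strategy $\theta^\circ$, depending only on $c_X$, $H$ and the price path, with the following property. For all $\varepsilon,\eta\in(0,1)$, all large $T$, and all $s$ with $T^\eta\le s\le T^{\min(1,\beta/2)-\eta}$,*

$$\sup_{\mathbb P\in\mathcal P_T}\mathbb P\big(\log V_T^{\theta^\circ}\le(1-\varepsilon)\lambda_HTs^{-2/\beta}\big)\le e^{-(1-\varepsilon)s},\tag{6}$$

$$\sup_{\mathbb P\in\mathcal P_T}\inf_\theta\mathbb P\big(\log V_T^{\theta}\le(1+\varepsilon)\lambda_HTs^{-2/\beta}\big)\ge e^{-(1+\varepsilon)s}.\tag{7}$$

*For every $R>1$, as $T\to\infty$,*

$$\log\mathrm{CE}_T\sim\frac{\beta+2}2\,(R-1)^{-\frac2{\beta+2}}\Big(\frac{2\lambda_HT}\beta\Big)^{\frac\beta{\beta+2}},\tag{8}$$

*and $\theta^\circ$ attains these asymptotics.*

**Theorem 5.4 (Exact constant for exponential utility).** *Let Assumption 4.2 hold with $\beta\le2$, and let $B$ be a standard Brownian motion in $\mathbb R^d$. As $T\to\infty$,*

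$$\mathrm{CE}_T^{\exp}\sim H_*T^{\beta/2},\qquad H_*=\inf_{x\in\mathbb R^d}\mathbb E\max_{t\le1}H(x+c_X^{1/2}B_t).$$

All the worst-case measures come from one construction. A *scenario* is a process $\tilde Z$ with a stopping time $\tau$, on some filtered probability space with measure $\tilde{\mathbb P}$. We require that, on $\{\tau>0\}$ and up to time $\tau$, the process stays in a fixed compact subset of $F$, has covariance $c$, and has drift $(a_t,c_Yb_Y(\tilde Z_t))$ with $a$ bounded.

**Proposition 5.5 (Worst-case measures).** *Suppose that a scenario and $q\in(0,1]$ satisfy*

$$q\,\tilde{\mathbb P}(\tilde Z_t\in dz,\ \tau>t)\le\tfrac12p(z)dz\qquad\text{for all }t\le T.\tag{9}$$

*Then there is $\mathbb P\in\mathcal P_T$ such that $\mathbb P\ge q\,\tilde{\mathbb P}(\tilde Z\in\cdot\,,\ \tau>T)$. If $Y$ has an arbitrary bounded drift in the scenario, the same holds with $\mathbb P\in\Pi_T$.*

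## 6. Financial insights

**When exponential growth survives.** By (3), the ratio $\Gamma_T/T$ decreases to

$$\lambda_0=\inf\Big\{\mathcal D(u):u\in C_c^\infty(F),\ \int u^2\varrho=1\Big\}.$$

Under Assumption 4.1, the certainty equivalent for $R>1$ therefore grows exponentially if and only if $\lambda_0>0$. This criterion does not involve $p$. Knowledge of the invariant density can create exponential growth for a logarithmic investor, but it cannot do so for any $R>1$. When $\lambda_0=0$, as in all the examples below, the tails of $p$ determine the slower growth that remains.

**One strategy for all risk aversions.** The strategy $\theta^\circ$ holds cash together with a fixed initial allocation to eigenfunction portfolios of all spatial scales. It depends on neither $T$ nor $R$. Splitting capital equally between $\theta^\circ$ and a growth-optimal strategy costs at most $\log2$ under each criterion.

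**A factor can matter without being observed.** The strategy $\theta^\circ$ never uses the path of $Y$. Nevertheless, its design and its guarantee depend on the conditional tails of $X$ given $Y$. Large values of $X$ that come with unusual values of $Y$ cannot persist, because the known dynamics bring $Y$ back. Only displacements that occur at ordinary values of $Y$ threaten the investor.

## 7. Examples

### 7.1 Ornstein–Uhlenbeck dynamics

Let $c$ be constant and $p=N(0,\Sigma)$, in any dimension. Let $Y$ have drift $-\kappa_YY$, where $\kappa_Y\Sigma_Y+\Sigma_Y\kappa_Y^\top=c_Y$. The Ornstein–Uhlenbeck worst-case measure of [2, Section 7.2] is a reference model.

For $\Psi=\exp(\frac14y^\top\Sigma_Y^{-1}y)$ we have $-L\Psi/\Psi=\frac18|\Sigma_Y^{-1}y|^2_{c_Y}-C$. Thus Assumption 4.2 holds with $\beta=2$ and

$$H(x)=\tfrac12x^\top\Sigma_{X|Y}^{-1}x,\qquad\Sigma_{X|Y}=\Sigma_X-\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}.$$

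Hence $\log\mathrm{CE}_T\sim2\sqrt{\lambda_HT/(R-1)}$. By convexity and symmetry, the infimum defining $H_*$ is attained at $x=0$.

For $d=1$ we have $\lambda_H=\pi^2c_X/(16\Sigma_{X|Y})$. Moreover, $\max_{t\le1}B_t^2$ has the law of the reciprocal exit time from $(-1,1)$. Its mean is $\int_0^\infty d\lambda/\cosh\sqrt{2\lambda}=2\mathsf G$, where $\mathsf G=0.9159\ldots$ is Catalan's constant. Therefore

$$\log\mathrm{CE}_T\sim\frac\pi2\sqrt{\frac{c_XT}{(R-1)\Sigma_{X|Y}}},\qquad\mathrm{CE}^{\exp}_T\sim\frac{\mathsf G\,c_XT}{\Sigma_{X|Y}}.$$

*Unknown factor drift.* Over $\Pi_T$ the same formulas hold with $\Sigma_X$ in place of $\Sigma_{X|Y}$. For the lower bounds, apply the theorems to $X$ alone, with $m=0$. For the upper bounds, note that $Y'=Y-\Sigma_{YX}\Sigma_X^{-1}X$ is independent of $X$ under $p$. Prescribing the reversible Ornstein–Uhlenbeck drift for $Y'$ defines a subclass of $\Pi_T$ to which the theorems apply. For the parameters of [2, Section 7.3.2], the ratio $\Sigma_X/\Sigma_{X|Y}$ is $1.4$.

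*Linear strategies.* Let $d=m=1$ and $\theta=k_1X+k_2Y$ with $k_1\ne0$. This covers the growth-optimal pairs trade of [2, Section 7.3.2] and all its positive multiples. We show that its worst-case certainty equivalent is zero for all large $T$.

Start the martingale model uniformly in a unit box around $(r,0)$, and let $\tau$ be the exit time from the box. Since $dx\,p_Y(dy)$ is invariant for this model, (9) holds for $r\ge1$ with $q=e^{-Cr^2}$, where $C$ does not depend on $T$. The survival probability $\pi_T>0$ does not depend on $r$.

By Chebyshev's inequality, for large $r$ there is probability at least $\pi_T/2$ that the scenario survives and

$$\log V_T^\theta\le C_Tr-k_1^2c_Xr^2T/4.$$

Let $r\to\infty$ in Proposition 5.5. If $(R-1)k_1^2c_XT>4C$, we obtain $\sup_{\mathbb P}\mathbb E_{\mathbb P}[(V_T^\theta)^{1-R}]=\infty$.

### 7.2 Fat tails

As in [2, Section 7.3.3], let $c$ be constant and diagonal, let $p$ be a bivariate $t$-density with $\nu>1$ degrees of freedom, and let $b_Y=\frac12(\log p_Y)'$. The drift $a^0$ defined by

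$$a^0p=\frac{c_X}2\partial_xp+\frac{c_Y}2\partial_y\Big(p_Y\,\partial_y\int_{-\infty}^xp(x'|y)dx'\Big)$$

solves the stationary Fokker–Planck equation. It grows at most linearly in $x$, locally uniformly in $y$, so there is no explosion. For a well-posed nonexplosive diffusion, a probability density solving this equation is invariant [6, Theorem 4.9.17]. Thus Assumption 2.2 holds, and Assumption 4.1 holds with (2).

If $u$ is feasible at level $s$, then at least half the mass of $u^2\varrho$ lies in $\{|x|\le r\}$ with $r=Ce^{s/\nu}$. For each $y$ we have $\sup_xu^2\le\|u\|_{L^2(dx)}\|\partial_xu\|_{L^2(dx)}$. Integrating gives $\frac12\le2r\|\partial_xu\|_{L^2(\varrho)}$, so $\Lambda(s)\ge C^{-1}e^{-2s/\nu}$.

Conversely, let $\chi\in C_c^\infty(\mathbb R)$ equal one near the origin. The normalized function $u\propto\chi(x/r)\chi(y/r)$ has energy $O(r^{-2})$, and it is feasible when $e^s\ge Cr^{\nu+1}$. Hence $\Gamma_T\asymp\log T$, and (5) gives $\log\mathrm{CE}_T\asymp\log T$.

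### 7.3 Stochastic volatility

As in [2, Section 7.3.4], let

$$c=y\begin{pmatrix}1&\rho\sigma\\\rho\sigma&\sigma^2\end{pmatrix},\qquad c_Yb_Y=\kappa(\nu-y),\qquad p(\cdot|y)=N(0,y),\qquad p_Y\propto y^{\alpha-1}e^{-2\kappa y/\sigma^2},$$

where $|\rho|<1$ and $\alpha=2\kappa\nu/\sigma^2>1$. The stationary Fokker–Planck equation is solved by

$$a^0=-x/2+\rho\sigma+(\rho\sigma y-\sigma^2x/4)\,\partial_y\log p.$$

This is a cubic in $x$ with leading coefficient $-\sigma^2/(8y^2)$. Since $Y$ stays in $(0,\infty)$, there is no explosion, and Assumption 2.2 follows as before. Assumption 4.1 holds with (2).

**Proposition 7.1.** *For these inputs and every $R>1$, $\log\mathrm{CE}_T\asymp T^{\alpha/(2\alpha-1)}$ as $T\to\infty$. If $\mathcal P_T$ is replaced by $\Pi_T$, then $\log\mathrm{CE}_T=O(\sqrt T)$.*

**Proof.** By (5), the first claim follows once we show that $\Lambda(s)\asymp s^{-(\alpha-1)/\alpha}$ for large $s$. Note that $\mathcal D(u)\asymp\int y|\nabla u|^2p_Y$. Put $y_0=s^{-1/\alpha}$ and $r^2=sy_0=y_0^{1-\alpha}$. We must show that $\Lambda(s)\asymp r^{-2}$.

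For the upper bound, take $u\propto\chi(x/r)\chi_s(y)$ with $\chi\in C_c^\infty(-1,1)$. Here $\chi_s$ is a cutoff that equals one on $[2y_0,s]$ and vanishes outside $[y_0,2s]$. Then $\mathcal D(u)\le C(r^{-2}+y_0^{\alpha-1})$. On the support of $u$ we have $e^sh\ge e^{s/2}/\sqrt{4\pi s}$, so $u$ is feasible.

For the lower bound, let $u$ be feasible and put $U(x)=\int_1^2u(x,y)dy$. The gamma law satisfies the Poincaré inequality $\operatorname{Var}_{p_Y}(g)\le C\int y(g')^2p_Y$. It follows that

$$1\le2\int U^2dx+C\mathcal D(u),\qquad\int(U')^2dx\le C\mathcal D(u).$$

Feasibility and the Gaussian tail bound give $\int_{|x|\ge2r}u(x,y_0)^2dx\le e^se^{-2s}$. By Cauchy–Schwarz,

$$|U(x)-u(x,y_0)|^2\le\int_{y_0}^2\frac{dy}{yp_Y}\int_0^\infty y(\partial_yu)^2p_Y\,dy\le Cr^2\int_0^\infty y(\partial_yu)^2p_Y\,dy.$$

Thus $\int_{|x|\ge2r}U^2\le2e^{-s}+Cr^2\mathcal D(u)$. Comparing $U(x)$ with $U(x+4r)$ gives

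$$\int_{|x|\le2r}U^2\le2\int_{|x|\ge2r}U^2+Cr^2\int(U')^2.$$

Together these yield $1\le Ce^{-s}+Cr^2\mathcal D(u)$, as required.

For $\Pi_T$, take $s=\sqrt T$ and $u\propto\chi(x/\sqrt s)\chi_1(y)$, with a fixed $\chi_1\in C_c^\infty(1,2)$. This function is feasible for large $T$. Use the diffusion $\mathbb Q^\eta$ of Appendix A.3 as the scenario. It survives with probability at least $\frac12$, and (11) allows $q=e^{-s}/4$.

By (2), its $X$-drift is $y\,\partial_x\log u_\eta$. By (11), Lemma A.1 therefore applies with $J=CT/s$. With probability at least $\frac14$, the scenario survives and $\log V_T^\theta\le C\sqrt T$. Proposition 5.5 completes the proof. ∎

The exponent $\alpha/(2\alpha-1)$ always exceeds $\frac12$. For the parameters used in [2], $\alpha=10/9$ and the exponent is $10/11$.

## 8. Conclusion

Under Assumption 4.1, the constrained ground-state energy $\Lambda$ determines the order of the logarithm of the robust certainty equivalent for every $R>1$. Under Assumption 4.2 the leading constant is explicit, and a single strategy attains it. The examples show that knowing the factor drift can improve the constant, and with stochastic volatility even the exponent.

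We do not obtain exact constants outside Assumption 4.2, and we do not treat $R<1$ or consumption. Our worst-case models depend on the horizon and are not time-homogeneous Markov diffusions. Restricting the adversary to such diffusions is a different problem.

## Appendix A. Proofs

### A.1 Proof of Lemma 5.1

Let $\mathcal H$ be the completion of $C_c^\infty(F)$ under $(\mathcal D(u)+\int u^2\varrho)^{1/2}$, and let $\hat F$ be the one-point compactification of $F$. For a probability measure $\mu$ on $\hat F$, set $I(\mu)=\mathcal D(u)$ if $\mu|_F=u^2\varrho$ with $0\le u\in\mathcal H$. Otherwise set $I(\mu)=\infty$.

The functional $I$ is convex, because

$$\Big|\nabla\sqrt{tu_1^2+(1-t)u_2^2}\Big|_c^2\le t|\nabla u_1|_c^2+(1-t)|\nabla u_2|_c^2.$$

It is weakly lower semicontinuous, because a bounded sequence in $\mathcal H$ has a subsequence that converges weakly in $\mathcal H$ and, by Rellich's theorem, strongly in $L^2_{\rm loc}$.

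Next, $I(\mu)\ge\Lambda(s+1)$ whenever $\mu\le e^sp$. To see this, suppose that $I(\mu)<\infty$. Then $\mu=u^2\varrho$ with $\int u^2\varrho=1$ and $u\le e^{s/2}\sqrt h$. Choose $w_j\in C_c^\infty(F)$ converging to $u$ in $\mathcal H$. The functions $u\wedge w_j^+$ have compact support, obey the same bound, and converge to $u$ in $\mathcal H$. Since $h$ is continuous and positive, mollifying and normalizing them gives test functions that are feasible at level $s+1$ and have energies tending to $\mathcal D(u)$.

Let $f$ range over the smooth nonnegative functions that are constant outside a compact set. These are dense in the nonnegative continuous functions on $\hat F$. The probability measures on $\hat F$ form a compact convex set, so the minimax theorem [16] gives

$$\sup_f\inf_\mu\Big\{I(\mu)+\int f\,d\mu-e^s\int fp\Big\}=\inf_{\mu\le e^sp}I(\mu)\ge\Lambda(s+1).$$

To apply the theorem to a real-valued function, write $I$ as the supremum of its continuous affine minorants and include these among the maximizing variables.

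Choose $f$ for which the inner infimum is at least $\lambda$, and put $k=\lambda+e^s\int fp$. Then (4) holds. ∎

### A.2 Proof of Proposition 5.5

Let $K$ be the compact set of the scenario and $\tilde b_t$ its drift. Define

$$\nu_t(dz)=q\,\tilde{\mathbb P}(\tilde Z_t\in dz,\tau>t),\qquad j_t(dz)=q\,\tilde{\mathbb E}\big[b^0(\tilde Z_t)-\tilde b_t;\ \tilde Z_t\in dz,\tau>t\big].$$

By (9), $|j_t|\le C\nu_t\le C(p-\nu_t)$. Hence $j_t=\Delta(t,\cdot)(p-\nu_t)$ for a.e. $t$, where $\Delta$ is bounded, measurable and zero outside $K$. If the scenario has the prescribed factor drift, the $Y$-component of $\Delta$ is zero. By Girsanov's theorem, the diffusion with covariance $c$ and drift $b^0+\Delta$ is well posed and nonexplosive.

Construct $Z$ as follows.

- With probability $q\tilde{\mathbb P}(\tau>0)$, run the scenario conditioned on $\{\tau>0\}$ until time $\tau$. Then continue with drift $b^0+\Delta$.
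- Distribute the remaining mass according to $p-\nu_0$, and use the drift $b^0+\Delta$ from the start.

The law $\mathbb P$ of $Z$ satisfies the asserted domination. It also has the required covariation and factor drift, and these properties pass to the natural filtration. It remains to identify the marginals $\mu_t$.

We have $\mu_0=p$. If $b_t$ denotes the drift of the constructed process, then

$$\mathbb E[b_t-b^0(Z_t);Z_t\in dz]=-j_t+\Delta(t,z)(\mu_t-\nu_t)=\Delta(t,z)(\mu_t-p).$$

Fix $t_1\le T$ and a continuous $g$ with $|g|\le1$. Let $v(t,\cdot)=P^0_{t_1-t}g$, where $P^0$ is the reference semigroup. This is a bounded classical solution of the backward equation. Interior Schauder estimates give $\sup_K|\nabla v(t,\cdot)|\le C(t_1-t)^{-1/2}$, with $C$ independent of $g$ and $t_1$.

Itô's formula and the invariance of $p$ yield

$$\int g\,d(\mu_{t_1}-p)=\int_0^{t_1}\!\int\nabla v^\top\Delta\;d(\mu_t-p)\,dt.$$

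Consequently,

$$\|\mu_{t_1}-p\|_{TV}\le C\int_0^{t_1}(t_1-t)^{-1/2}\|\mu_t-p\|_{TV}\,dt.$$

Iterating once and applying Gronwall's lemma gives $\mu_t=p$ for all $t\le T$. ∎

The scenario up to $\tau$ is part of the constructed process and has bounded drift. Every strategy is therefore integrable along it up to $\tau$, with the same gains as under $\mathbb P$. We use this without further comment.

### A.3 Proof of Theorem 5.2

**The strategy.** If $\Gamma_T\le2$, hold cash. Otherwise put $s=\Gamma_T/2-1$. By (3), $T\Lambda(s+1)\ge\Gamma_T/2$. Lemma 5.1 then provides $f$ and $k$ satisfying (4), with $kT\ge\Gamma_T/4$.

Let $g=\sqrt{h/(1+h)}$, so that $0<g\le1$ and $\int g^2\varrho\le1$. On smooth relatively compact domains $F_j\uparrow F$, solve

$$\partial_tv_j+Lv_j=fv_j,\qquad v_j(T,\cdot)=g,$$

with zero lateral data. The symmetric part of $A$ is $c$, so (4) gives

$$\frac d{dt}\int v_j^2\varrho=2\Big(\mathcal D(v_j)+\int fv_j^2\varrho\Big)\ge2k\int v_j^2\varrho.$$

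By the maximum principle and Schauder estimates, the $v_j$ increase to a positive solution $v\in C^{1,2}([0,T]\times F)$ with

$$\int v(0,\cdot)^2\varrho\le e^{-2kT}.\tag{10}$$

Put $\phi=\log v$, and define

$$\theta_t=\delta\nabla_x\phi(t,Z_t),\qquad N=\mathcal E\Big(\delta\int\nabla_y\phi(t,Z_t)^\top dM_t^Y\Big).$$

Under every $\mathbb P\in\mathcal P_T$, the process $N$ is a supermartingale. Since $\partial_t\phi+L\phi=f-\frac12|\nabla\phi|_c^2$, Itô's formula gives

$$\log(V_T^\theta N_T)=\delta\Big(\log\frac{g(Z_T)}{v(0,Z_0)}-\int_0^Tf(Z_t)dt\Big)+\frac\delta2\int_0^T\Big(|\nabla\phi|_c^2-\delta|\nabla_x\phi|_{c_X}^2-\delta|\nabla_y\phi|_{c_Y}^2\Big)dt.$$

The last integral is nonnegative by Assumption 4.1(1). Markov's inequality, the marginal constraint, Assumption 4.1(3), (4) and (10) give four bounds:

$$\begin{aligned}
\mathbb P\big(v(0,Z_0)>e^{-kT/2}\big)&\le p(h>e^{kT/2})+e^{kT/2}\varrho\big(v(0,\cdot)>e^{-kT/2}\big)\le Ce^{-\varepsilon_0kT/2},\\
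\mathbb P\big(g(Z_T)<e^{-kT/8}\big)&\le Ce^{-\varepsilon_0kT/4},\\
\mathbb P\Big(\int_0^Tf(Z_t)dt>kT/8\Big)&\le8e^{-s},\\
\mathbb P\big(N_T>e^{\delta kT/8}\big)&\le e^{-\delta kT/8}.
\end{aligned}$$

Outside these four events, $\log V_T^\theta\ge\delta kT/8\ge\delta\Gamma_T/32$. Investing half the initial capital in $\theta$ and keeping half in cash proves part 1.

**The worst-case measure.** Choose $s$ and a function $u$, feasible at level $s$, with $s+T\mathcal D(u)\le\Gamma_T+1$. Let $O$ be a smooth relatively compact domain in $F$ containing $\operatorname{supp}u$, and let $\tau_O$ be its exit time. For $\eta>0$ put $u_\eta=\sqrt{u^2+\eta^2}$ and

$$L^\eta=\frac1{2u_\eta^2\varrho}\operatorname{div}(u_\eta^2\varrho A\nabla\,\cdot\,)=L+(A^\top\nabla\log u_\eta)^\top\nabla.$$

Let $\mathbb Q$ and $\mathbb Q^\eta$ be the laws of the diffusions generated by $L$ and $L^\eta$. Both start from $u^2\varrho$ and are stopped at $\tau_O$.

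Under $\mathbb Q^\eta$, consider the density of the killed marginal relative to $u_\eta^2\varrho$. It solves the Dirichlet problem for the operator $L^\eta$ with $A^\top$ in place of $A$, and it is initially at most one. By the maximum principle, for small $\eta$,

$$\mathbb Q^\eta(Z_t\in dz,\tau_O>t)\le1_O\,u_\eta^2\varrho\,dz\le2e^sp\,dz.\tag{11}$$

Take $\chi\in C_c^\infty(O;[0,1])$ equal to one near $\operatorname{supp}u$. Then $L^\eta\chi=L\chi$, and this function vanishes on $\operatorname{supp}u$. Dynkin's formula and (11) give, for small $\eta$,

$$\mathbb Q^\eta(\tau_O>T)\ge1-T\eta^2\int|L\chi|\varrho\ge\tfrac12.$$

Let $\zeta$ be the density process of $\mathbb Q^\eta$ with respect to $\mathbb Q$. By (11) and Assumption 4.1(2),

$$\mathbb E_{\mathbb Q^\eta}\log\zeta_T\le\frac T2\int|A^\top\nabla u_\eta|^2_{c^{-1}}\varrho\le C_AT\mathcal D(u).$$

Doob's inequality for the $\mathbb Q^\eta$-martingale $1/\zeta$ gives $\mathbb E_{\mathbb Q^\eta}\log\max_{t\le T}\zeta_t^{-1}\le1$. Thus the nonnegative variable $\xi=\log(\zeta_T/\min_{t\le T}\zeta_t)$ has $\mathbb Q^\eta$-mean at most $C_AT\mathcal D(u)+1$.

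The law $\mathbb Q^\eta$ has the wrong factor drift, so we use it only to decide when to stop $\mathbb Q$. Let $U$ be an independent uniform variable on $(0,1)$, and set

$$\tau=\tau_O\wedge\inf\{t:\zeta_t\le U\}.$$

Given the path, the probability of $\{\tau>t\}$ is $1_{\{\tau_O>t\}}\min_{t'\le t}\zeta_{t'}$, which is at most $1_{\{\tau_O>t\}}\zeta_t$. By (11), the scenario $(\mathbb Q,\tau)$ satisfies (9) with $q=e^{-s}/4$. Jensen's inequality, applied conditionally on $\{\tau_O>T\}$, gives

$$\mathbb Q(\tau>T)=\mathbb E_{\mathbb Q^\eta}[e^{-\xi};\tau_O>T]\ge\tfrac12e^{-2C_AT\mathcal D(u)-2}.$$

Under $\mathbb Q$, wealth stopped at $\tau$ is a supermartingale, so $\mathbb E_{\mathbb Q}[V_T^\theta;\tau>T]\le1$. Let $\mathbb P$ be the model given by Proposition 5.5. Another application of Jensen's inequality yields

$$\mathbb E_{\mathbb P}[(V_T^\theta)^{1-R}]\ge q\,\mathbb E_{\mathbb Q}[(V_T^\theta)^{1-R};\tau>T]\ge q\,\mathbb Q(\tau>T)^R.$$

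This proves part 2 and the upper bound in (5). For the strategy of part 1,

$$\mathbb E_{\mathbb P}[(V_T^\theta)^{1-R}]\le e^{-(R-1)(k_0\Gamma_T-1)}+2^{R-1}Ce^{-k_0\Gamma_T}\qquad\text{for all }\mathbb P\in\mathcal P_T,$$

which gives the lower bound. ∎

### A.4 Proof of Theorem 5.3

We need three estimates.

**Lemma A.1.** *Suppose that a scenario, with any bounded factor drift, satisfies $\frac12\tilde{\mathbb E}\int_0^{T\wedge\tau}|a_t|^2_{c_X^{-1}}dt\le J$. Then for every strategy and every $x>0$,*

$$\tilde{\mathbb P}\big(\log V^\theta_{T\wedge\tau}>(1+3x)J\big)\le\frac1{1+x}+\frac2{x^2J}+e^{-xJ}.$$

**Proof.** Stop all processes at $\tau$. The strategy $c_X^{-1}a$ has wealth $V^*=\exp(M+\frac12[M])$, where $M$ is a martingale with $\tilde{\mathbb E}[M]_T\le2J$. The ratio $V^\theta/V^*$ is a supermartingale. The three terms bound the probabilities of $\{\frac12[M]_T>(1+x)J\}$, $\{M_T>xJ\}$ and $\{V_T^\theta/V_T^*>e^{xJ}\}$. ∎

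From now on, Assumption 4.2 is in force.

**Lemma A.2.** *The stationary factor satisfies $\mathbb P(\max_{t\le T}\Psi(Y_t)\ge x)\le C(1+T)/x$. Moreover, for all $\varepsilon\in(0,1)$ and $n>0$ there is $C$ such that*

$$\mathbb P\Big(\frac1T\int_0^T1_{\{H(X_t)\ge s\}}dt\ge\varepsilon\Big)\le C\big(e^{-(1-\varepsilon)s}+e^{-nT}\big)\tag{12}$$

*for all $s\in\mathbb R$, $T>0$ and $\mathbb P\in\mathcal P_T$.*

**Proof.** We have $L\Psi\le C$, so $\Psi(Y_t)+C(T-t)$ is a nonnegative supermartingale. This gives the first claim.

The process $\Psi(Y_t)\exp(-\int_0^tL\Psi/\Psi)$ is also a supermartingale. Hence $\mathbb E\exp(-\int_0^TL\Psi/\Psi)\le C$. The function $-L\Psi/\Psi$ is bounded below and arbitrarily large outside compact sets. For a large compact $K\subset D$, the probability that $Y$ spends time at least $\varepsilon T/2$ outside $K$ is therefore at most $Ce^{-nT}$.

By Assumption 4.2(3), $p(H\ge s,\ y\in K)\le Ce^{-(1-\varepsilon)s}$. Markov's inequality for the time spent in this set completes the proof. ∎

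Our scenarios have the following form. Let $Y$ be the stationary factor, let $W$ be a Brownian motion, and let $X_0$, $Y$ and $W$ be independent. For a bounded Lipschitz function $a$, solve

$$dX_t=a(X_t)dt+c_{XY}c_Y^{-1}dM_t^Y+\hat c^{1/2}dW_t,\qquad\hat c=c_X-c_{XY}c_Y^{-1}c_{YX}.\tag{13}$$

The martingale part of $X$ is a Brownian motion with covariance $c_X$.

**Lemma A.3.** *If $X_0$ has a bounded density, then the law of $(X_t,Y_t)$ is at most $C\,dx\,p_Y(dy)$ for all $t$. The constant depends only on the inputs and on the bounds for $a$ and the initial density.*

**Proof.** Condition on the path of $Y$, and subtract the continuous path $\int c_{XY}c_Y^{-1}dM^Y$ from $X$. What remains is a diffusion with bounded drift. Its covariance depends only on time and lies between $\delta c_X$ and $c_X$.

Aronson's estimate [1] bounds its transition density over a time $t\le1$ by $Ct^{-d/2}e^{-|x-x'|^2/(Ct)}$, with $C$ depending only on these bounds and $d$. For $t\le1$, integrate this against the initial density. For $t>1$, apply it on $[t-1,t]$. ∎

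**Construction of $\theta^\circ$.** Dirichlet eigenvalues are monotone in the domain and scale under dilation. So for each $j\ge2$ there is a smooth bounded domain containing $\{H\le1\}$ with principal eigenvalue at least $(1-1/j)\lambda_H$.

Modify its principal eigenfunction away from $\{H\le1\}$ to obtain a smooth positive $v_j$ on $\mathbb R^d$ that is constant near infinity. The function $G_j=-\operatorname{Tr}(c_X\nabla^2v_j)/(2v_j)$ is bounded, and it is at least $(1-1/j)\lambda_H$ on $\{H\le1\}$.

In every model, the strategy $n^{-1}(\nabla\log v_j)(X/n)$ has wealth

$$V_t^{j,n}=\frac{v_j(X_t/n)}{v_j(X_0/n)}\exp\Big(\frac1{n^2}\int_0^tG_j(X_{t'}/n)dt'\Big).$$

Choose $n_j\ge1+\sup|\nabla\log v_j|+\sup|G_j|$. For each $j\ge2$ and each integer $n\ge n_j$, invest the amount $2^{-j-2}n^{-2}\min v_j/\max v_j$ in $V^{j,n}$. Keep the rest, which exceeds $\frac12$, in cash.

The resulting series converges locally uniformly in time. It is the wealth of a strategy $\theta^\circ$ with $|\theta^\circ|\le1$, namely the wealth-weighted average of its components.

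**Proof of (6).** Fix a large $j$, then a small $\varepsilon'>0$, and take $n=\lceil s^{1/\beta}\rceil$. By (12), outside an event of probability at most $C(e^{-(1-\varepsilon')s}+e^{-T})$,

$$\log V_T^{\theta^\circ}\ge\frac T{n^2}\big((1-1/j)\lambda_H-C_j\varepsilon'\big)-2\log n-C_j.$$

Uniformly in the stated range, $s\to\infty$, $s=o(T)$ and $\log n=o(T/n^2)$. This proves (6).

**Proof of (7).** Fix a small $\varepsilon'>0$. Choose $u\in C_c^\infty(\{H<1\})$ with $\int u^2=1$ and $\frac12\int|\nabla u|_{c_X}^2\le(1+\varepsilon')\lambda_H$. Put $r=s^{1/\beta}$. Let $g$ be the convolution of $r^{-d}u(\cdot/r)^2$ with the probability density proportional to $e^{-\sqrt{1+|x|^2}}$.

The functions $g$, $\nabla\log g$ and $\nabla^2\log g$ are bounded uniformly in $r$. In (13), take $X_0\sim g$ and $a=\frac12c_X\nabla\log g$, so that $X$ is stationary. Convolution does not increase Fisher information, so

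$$\frac12\tilde{\mathbb E}\int_0^T|a(X_t)|^2_{c_X^{-1}}dt=\frac T8\int\frac{|\nabla g|^2_{c_X}}g\le(1+\varepsilon')\frac{\lambda_HT}{r^2}=:J.$$

Let $\tau$ be the exit time from $\{H<s\}\times\{\Psi<T^2\}$. The set $r\operatorname{supp}u$ is at distance of order $r$ from $\{H\ge s\}$. Both the smoothing kernel and the oscillations of $X$ over unit time intervals have exponential tails. Together with Lemma A.2, this gives

$$\tilde{\mathbb P}(\tau\le T)\le CTe^{-r/C}+C/T\to0.$$

Since $J\to\infty$, we may apply Lemma A.1 with $x=\varepsilon'$. For large $T$ and every strategy,

$$\tilde{\mathbb P}\big(\tau>T,\ \log V_T^\theta\le(1+3\varepsilon')J\big)\ge\varepsilon'/4.$$

Since $s\ge T^\eta$, Assumption 4.2(3) gives $p(x|y)\ge e^{-(1+\varepsilon')s}$ on $\{H<s\}\times\{\Psi<T^2\}$ for large $T$. By Lemma A.3, condition (9) holds with $q=C^{-1}e^{-(1+\varepsilon')s}$. Proposition 5.5 now gives (7).

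**Proof of (8).** The right-hand side of (8) equals

$$J_T=\min_{s>0}\Big\{\lambda_HTs^{-2/\beta}+\frac s{R-1}\Big\}.$$

The minimizer is a constant multiple of $T^{\beta/(\beta+2)}$, which lies in the stated range for small $\eta$. Applying (7) there gives $\log\mathrm{CE}_T\le(1+\varepsilon)J_T$ for large $T$.

For the converse, put $s_i=i\varepsilon T^{\beta/(\beta+2)}$. Fix $n$, independent of $T$, with $s_n\ge(R-1)J_T$. Split the expectation at the thresholds in (6) that correspond to $s_1,\dots,s_n$, and use $V^{\theta^\circ}\ge\frac12$. For every $\mathbb P\in\mathcal P_T$,

$$\mathbb E_{\mathbb P}[(V_T^{\theta^\circ})^{1-R}]\le\sum_{i=1}^n\exp\Big(-(1-\varepsilon)\big[(R-1)\lambda_HTs_i^{-2/\beta}+s_{i-1}\big]\Big)+2^{R-1}e^{-(1-\varepsilon)s_n}.$$

The right-hand side is at most $C\exp(-(1-\varepsilon)(R-1)J_T+s_1)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 5.4

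**Upper bound.** Fix $x_0\in\mathbb R^d$. Let $\mathbb Q$ be the law of (13) with $a=0$ and $X_0$ uniform on the unit ball around $\sqrt Tx_0$. Both $\mathbb Q$ and the reference model are nonexplosive with locally bounded drifts. Hence $\mathbb Q$ is absolutely continuous on $[0,T]$ with respect to the stationary reference model.

Fix a strategy with gains $G$. Under $\mathbb Q$, these gains form a local martingale that is bounded below, so $\mathbb E_{\mathbb Q}G_T\le0$.

Put $S_t=\max_{t'\le t}(-\log p(X_{t'}|Y_{t'}))^+$. Let $\tau$ be the first time at which $S$ reaches an independent standard exponential variable or $Z$ leaves a given relatively compact domain.

Given the path, the probability of $\{\tau>t\}$ is at most $e^{-S_t}\le p(X_t|Y_t)$. By Lemma A.3, condition (9) holds with a constant $q$ that depends neither on $T$ nor on the domain. Apply Proposition 5.5, let the domain increase to $F$, and use Jensen's inequality:

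$$\sup_{\mathbb P\in\mathcal P_T}\mathbb E_{\mathbb P}e^{-G_T}\ge q\,\mathbb E_{\mathbb Q}e^{-S_T-G_T}\ge qe^{-\mathbb E_{\mathbb Q}S_T}.$$

For $0<\varepsilon<\beta/2$ and $T\ge1$, Assumption 4.2(3) and Lemma A.2 give

$$\mathbb E_{\mathbb Q}S_T\le(1+\varepsilon)\,\mathbb E_{\mathbb Q}\max_{t\le T}H(X_t)+C_\varepsilon T^\varepsilon.$$

By Brownian scaling, and since $x_0$ and $\varepsilon$ are arbitrary, $\limsup T^{-\beta/2}\mathrm{CE}_T^{\exp}\le H_*$.

**Lower bound.** The investor sells and hedges a smoothed claim on the running maximum of $H(X)$.

For a continuous path $\omega$, the quantity $j^{-1}\log\int_0^1e^{j(H\wedge j)(\omega_t)}dt$ increases to $\max_{t\le1}H(\omega_t)$ as $j\to\infty$. Its expectation at $\omega=x+c_X^{1/2}B$ is continuous in $x$ and tends to $j$ as $|x|\to\infty$. Apply Dini's theorem on the one-point compactification to the minimum of this expectation and $H_*$. Given $\varepsilon>0$, we obtain $j$ for which the expectation is at least $H_*-\varepsilon$ for every $x$.

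Let $\hat H$ be a mollification of $H\wedge j$ within uniform distance $\varepsilon$, and define

$$\Phi(\omega)=\frac1j\log\int_0^1e^{j\hat H(\omega_t)}dt\in[0,j],\qquad\pi(x)=\mathbb E\,\Phi(x+c_X^{1/2}B)\ge H_*-2\varepsilon.$$

Put $\xi=T^{\beta/2}\Phi\big((X_{Tt}/\sqrt T)_{t\le1}\big)$. The Brownian price of $\xi$ is a bounded smooth function of time, the current price and the running integral. Itô's formula uses only $d[X]=c_Xdt$, so the delta hedge replicates $\xi$ in every model of $\mathcal P_T$. Hence there is a strategy with bounded gains and

$$G_T=(1-\varepsilon)\big(T^{\beta/2}\pi(X_0/\sqrt T)-\xi\big).$$

If $\Phi(\omega)\ge w\ge0$, then $\hat H(\omega_t)\ge w-\varepsilon$ on a set of times of measure at least $e^{-j^2}(1-e^{-j\varepsilon})$. On that set, $H(\omega_t)\ge w-2\varepsilon$. Therefore (12) gives, for all $w\ge0$ and $\mathbb P\in\mathcal P_T$,

$$\mathbb P(\xi\ge w)\le C\big(e^{-(1-\varepsilon)(w-2\varepsilon T^{\beta/2})}+e^{-jT}\big).$$

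Since $\beta\le2$, we have $\xi\le jT$ for $T\ge1$. Integrating the tail bound gives $\mathbb E_{\mathbb P}e^{(1-\varepsilon)\xi}\le CTe^{2\varepsilon T^{\beta/2}}$. Thus

$$\mathrm{CE}_T^{\exp}\ge\big((1-\varepsilon)(H_*-2\varepsilon)-2\varepsilon\big)T^{\beta/2}-\log(CT).$$

Let $T\to\infty$ and then $\varepsilon\to0$. ∎
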